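\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\hD}{\widehat{\mathcal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\tinf}{_{2,\infty}}
\newcommand{\cut}{_{\infty\to1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Signed Diverse Multiplex Networks: Perfect Clustering at the Minimax Separation of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
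In the signed diverse multiplex network model, $L$ layers on $n$ nodes fall into groups, and the layers of a group share nothing but a low-dimensional subspace. Pensky (2024, 2025) proved that the groups can be recovered perfectly when their latent positions are independent, which makes the centered subspaces almost orthogonal. We remove this restriction. The subspaces may intersect, be nested, or lie at a vanishing distance $\delta$ from each other. For a bounded number of groups, we show that the smallest edge density at which perfect clustering is possible with probability $1-\alpha$ is, up to a constant factor,
\[
\rho_n^*=\frac{1}{n^2\delta^2}\Big[\log\frac L\alpha+\sqrt{\frac nL\log\frac L\alpha}\,\Big]+\frac1{nL}.
\]
A polynomial-time algorithm succeeds at density of order $\rho_n^*+1/(n\sqrt L)$, and is therefore minimax optimal whenever $\delta\le n^{-1/4}$. The upper bounds allow a growing number of groups and apply to both signed and binary networks. When $L\log n=o(n)$, perfect clustering is possible even though the direction in which the subspaces differ cannot be estimated.
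\end{abstract}

\section{Introduction}

\subsection{The DIMPLE-SGRDPG model}

A multiplex network is a collection of graphs, called layers, on one set of nodes. Brain networks of several individuals are a typical example. Extending \cite{PW}, Pensky \cite{P1} proposed the DIverse MultiPLEx Signed Generalized Random Dot Product Graph ({\bf DIMPLE-SGRDPG}) model for such data. There are $L$ layers on $n$ nodes, and a label function $s:[L]\to[M]$ divides them into $M\ge2$ groups. Layer $l$ is described by the matrix
\begin{equation}\label{eq:model}
P_l=U_mQ_lU_m^T\in[-1,1]^{n\times n},\qquad m=s(l),
\end{equation}
where $U_m\in\RR^{n\times K_m}$ has orthonormal columns. The symmetric loading matrices $Q_l$ are unknown and unrelated to each other. One observes symmetric matrices $A_l$ whose entries are independent over $i<j$ and $l\in[L]$, with
\begin{equation}\label{eq:adj}
A_l(i,j)=\operatorname{sign}P_l(i,j)\ \text{ with probability }|P_l(i,j)|,\qquad A_l(i,j)=0\ \text{ otherwise}.
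\end{equation}
Binary networks correspond to nonnegative $P_l$. The order of magnitude of the entries of $P_l$ is denoted by $\rho_n$. The central task is \emph{perfect clustering}: to recover $s$ exactly, up to a permutation of the labels.

\subsection{Separation of the groups of layers}

Since the loadings are arbitrary, two groups can be told apart only through their subspaces. We measure their separation by a number $\delta$ such that
\begin{equation}\label{eq:delta}
\|\Pi_m-\Pi_{m'}\|_F\ge\delta\quad\text{for all }m\ne m',\qquad \Pi_m=U_mU_m^T.
\end{equation}
In \cite{P1}, the latent positions of the nodes are drawn afresh for each group. This makes $\delta$ a constant. It also makes the centered subspaces almost orthogonal, and the analysis in \cite{P1} is built on that fact. However, one expects the brain networks of patients and of controls to have mostly the same structure. The groups may differ in a few nodes, or slightly in many nodes, and then $\delta$ is small. This paper determines how small it can be.

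\subsection{Existing results and technical challenges}\label{sec:existing}

The main theorem of \cite{P1} gives perfect clustering for independent latent positions when $n\rho_n/(KM^2\log n)\to\infty$, where $K=\max_mK_m$. Earlier, \cite{PW} bounded the proportion of errors, and \cite{NP} obtained perfect clustering for block models. The strongest later result known to us is \cite{P2}. It pools the layers by a tensor method and requires $\rho_nn\min(n,L)$ and $\rho_nn\sqrt L$ to exceed powers of $\log n$, again for independent latent positions.

Several related problems are better understood. In the mixtures of block models of \cite{JLLX,LLX}, the layers of a group are identically distributed, and in \cite{WLZ} their probability matrices are proportional. For mixtures of low-rank matrices with a common mean in each group, \cite{LX} showed that the separation governs the clustering error while the signal strength governs the computational difficulty. The same distinction appears in our results. A minimax optimal test for equality of the subspaces of two well-connected networks is given in \cite{BAC}. Statistical and computational limits for a single group are studied in \cite{LZZ,Ag}. Finally, for $L$ points from a two-component standard Gaussian mixture in $\RR^n$, exact recovery requires a squared distance between the means of order $\log L+\sqrt{n\log L/L}$, see \cite{Nd,GV}. We show that the same expression governs model \eqref{eq:model}.

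There are three obstacles to proving this. First, a group has no mean, since the $Q_l$ vary. Replacing each layer by its estimated projector does not help: the estimation error depends on $Q_l$ and is far larger than $\delta$, and in a sparse layer most nodes are isolated. Second, some groups may be very close while others are far apart, so no eigengap can be assumed for $[U_1|\cdots|U_M]$. Third, the noise has unknown unequal variances and Poisson-type tails.

Our solution starts from a rough pilot, which needs only constant accuracy, however small $\delta$ is. We use it to transform each layer so that $Q_l$ cancels \emph{exactly} in the noiseless case. The error of the pilot then distorts the positions of the groups but does not scatter the layers within a group.

Several ingredients are borrowed. The transformation is a factor of the generalized Nystr\"om approximation \cite{Na}, and splitting a graph to gain independence goes back to \cite{McS}. The pilot combines the hollowed sum of squares of \cite{LL} with the use of Grothendieck's inequality in \cite{GuV}. The clustering step uses a variant of the relaxed $K$-means of \cite{PWe,GV}, whose solution serves as a denoiser, as in \cite{MVW}.

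\subsection{Our contributions}

\begin{enumerate}
\item We prove perfect clustering for any arrangement of incoherent subspaces that satisfies \eqref{eq:delta} (Theorem~\ref{thm:upper}).
\item We prove lower bounds (Theorem~\ref{thm:lower}) that match for bounded $M$. This determines the threshold up to a constant, jointly in $n$, $L$, $\rho_n$, $\delta$ and the error probability (Corollary~\ref{cor:minimax}). For $\delta\le n^{-1/4}$, the threshold is attained in polynomial time.
\item The setting of \cite{P1} is a special case with constant $\delta$. There, our polynomial-time algorithm covers the sparsity range of \cite{P1}, including growing $M$. For bounded $M$, it needs only $n\rho_n\sqrt L\ge C$ and $n^2\rho_n\ge C\log n$ (Corollary~\ref{cor:source}).
\end{enumerate}

\subsection{Notations and organization of the paper}

For a matrix $X$, we write $\|X\|$, $\|X\|_F$ and $\|X\|\tinf$ for the spectral norm, the Frobenius norm and the largest Euclidean norm of a row. Also, $X^+$ is the Moore--Penrose inverse, $\smin(X)=\min_{\|v\|=1}\|Xv\|$, $\ip XY=\tr(X^TY)$, and $\|X\|\cut=\max x^TXy$ over vectors $x,y$ with entries $\pm1$. The submatrix with rows in $J$ is $X[J]$, and that with rows in $J$ and columns in $J'$ is $X[J,J']$. The standard basis vectors are $e_l$, and $1_n$ is the vector of ones. Throughout,
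\[
d=n\rho_n.
\]
Section~\ref{sec:methods} presents the assumptions and the algorithms, and Section~\ref{sec:theory} states the results. All proofs are in the Appendix.

\section{Clustering techniques}\label{sec:methods}

\subsection{Assumptions}

Fix a constant $\kappa\ge1$, and let $\rho_n,\delta\in(0,1]$. The labels, subspaces and loadings are deterministic and satisfy the following conditions.

\smallskip
\noindent{\bf A1.} $L\le n^\kappa$, and every group contains at least $N=L/(\kappa M)$ layers.

\noindent{\bf A2.} $\|U_m\|\tinf^2\le\kappa/n$ for all $m$.

\noindent{\bf A3.} All singular values of all $Q_l$ lie in $[d/\kappa,\kappa d]$.

\noindent{\bf A4.} The separation condition \eqref{eq:delta} holds.
\smallskip

These assumptions imply $K_m\le\kappa$ and $|P_l(i,j)|\le\kappa^2\rho_n$. The ranks $K_m$ are unknown and may differ. Section~\ref{sec:random} shows that the generative model of \cite{P1}, in which the ranks are also bounded, satisfies A1--A4.

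\subsection{Removing the loading matrices}

Assign the nodes independently and uniformly to thirteen blocks $J_0,\dots,J_5$, $J'_0,\dots,J'_5$, $J_*$. Call the split \emph{regular} if $\smin(U_m[J])\ge1/5$ for every $m$ and every block $J$. Put
\[
\cI=[n]\setminus(J_0\cup\dots\cup J_5),\qquad \cI'=[n]\setminus(J_0'\cup\dots\cup J_5'),
\]
so that $\cI\cup\cI'=[n]$ and $\cI\cap\cI'=J_*$. A \emph{pilot} for a block $J$ is a matrix $V$ with orthonormal columns and rows indexed by $J$, such that
\begin{equation}\label{eq:pilot}
\|V\|\tinf^2\le\nu:=25\cdot10^4\,\kappa^7M/n,\qquad \smin(V^TU_m[J])\ge1/10\quad\text{for all }m.
\end{equation}
A pilot does not have to distinguish the groups. Given pilots $V_a$ for $J_a$, $a=0,\dots,4$, define
\[
\Phi_{a,m}=V_a^TU_m[J_a],\qquad \Theta_m=U_m[\cI]\,\Phi_{0,m}^+ .
\]
Define $\Theta_m'$ in the same way from $\cI'$ and pilots for the primed blocks.

\begin{lem}\label{lem:true}
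Let A1--A4 hold, let the split be regular, and let all pilots satisfy \eqref{eq:pilot}. Put $G_{l,a}=V_0^TP_l[J_0,J_a]V_a$. Then, for $l\in[L]$ and $a=1,\dots,4$,
\begin{equation}\label{eq:cancel}
P_l[\cI,J_a]\,V_a\,G_{l,a}^+=\Theta_{s(l)}.
\end{equation}
Moreover, for $m\neq m'$,
\begin{equation}\label{eq:sepTheta}
\|\Theta_m-\Theta_{m'}\|_F^2+\|\Theta'_m-\Theta'_{m'}\|_F^2\ge\delta^2/250.
\end{equation}
\end{lem}

Thus the $\Theta_m$ act as the missing group means. Two families of blocks are needed because the difference between two subspaces may be carried by nodes outside $\cI$.

\subsection{The between-layer clustering algorithm}

Let $\widetilde G_{l,a}$ be obtained from $V_0^TA_l[J_0,J_a]V_a$ by setting to zero all singular values below $d/(200\kappa)$. The sample versions of \eqref{eq:cancel} are the \emph{sketches}
\begin{equation}\label{eq:sketch}
T_{l,a}=A_l[\cI,J_a]\,R_{l,a},\qquad R_{l,a}=V_a\widetilde G_{l,a}^+,\qquad a=1,\dots,4.
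\end{equation}
For $x\in\RR^L$, write $T_a(x)=\sum_lx_lT_{l,a}$ and
\begin{equation}\label{eq:q}
q_{12}(x)=\ip{T_1(x)}{T_2(x)},\qquad q_{34}(x)=\ip{T_3(x)}{T_4(x)}.
\end{equation}
Each inner product involves two conditionally independent sketches, so the unknown noise variances cause no bias. Let
\[
\mathcal S=\{S\in\RR^{L\times L}:\ S=S^T\succeq0,\ S1_L=1_L,\ 0\le S(l,l')\le1/N\ \text{for all }l,l'\}.
\]
Algorithm~\ref{alg:main} uses sketches 1 and 2 to find candidate averages of layers. It then uses sketches 3 and 4 to match each layer to a candidate.

\begin{algorithm}[ht]
\caption{The between-layer clustering}\label{alg:main}
\begin{flushleft}
{\bf Input:} Matrices $A_l$; numbers $M$, $\rho_n$, $\kappa$\\
{\bf Output:} Estimated label function $\hat s$\\
{\bf 1:} Split the nodes into thirteen blocks at random.\\
{\bf 2:} For $a=0,\dots,4$, compute $V_a$ from $A_l[J_a,J_5]$, $l\in[L]$, as in Section~\ref{sec:pilots}.\\
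{\bf 3:} Form the sketches \eqref{eq:sketch}.\\
{\bf 4:} Minimize $\sum_{l,l'}S(l,l')\,q_{12}(e_l-e_{l'})$ over $S\in\mathcal S$. Let $w_1,\dots,w_L$ be the columns of a minimizer $\widehat S$.\\
{\bf 5:} For each $l$, let $k(l)$ minimize $q_{34}(e_l-w_k)$ over $k\in[L]$. Set $\hD(l,l')=q_{34}(w_{k(l)}-w_{k(l')})$.\\
{\bf 6:} Repeat Steps 2--5 with the primed blocks, obtaining $\hD'$.\\
{\bf 7:} Apply single linkage to the dissimilarities $\hD+\hD'$, and stop at $M$ clusters.
\end{flushleft}
\end{algorithm}

\subsection{Fitting the pilots}\label{sec:pilots}

Fix $J\in\{J_0,\dots,J_4\}$ and put
\[
H=\sum_{l=1}^LP_l[J,J_5]\,P_l[J,J_5]^T,\qquad g=\frac{\kappa^4Ld^2}{n},\qquad h=\frac g\nu=\frac{10^{-4}Nd^2}{25\kappa^2}.
\]
The matrix $H$ belongs to the set $\mathcal H$ of positive semidefinite matrices whose diagonal entries are at most $g$. We compute an estimator $\widetilde H\in\mathcal H$. The columns of $V$ are then the orthonormal eigenvectors of $\widetilde H$ with eigenvalues above $h$. The relevant error measure is the seminorm
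\[
\|E\|_\star=\max\{|\ip ES|:\ S\succeq0,\ \tr S\le1,\ S(i,i)\le4\nu\ \text{for all }i\}\le\|E\|.
\]
We consider two choices of $\widetilde H$.

\emph{The semidefinite pilot.} Let $\widehat H$ be $\sum_lA_l[J,J_5]A_l[J,J_5]^T$ with the diagonal set to zero. Let $\widetilde H$ minimize $\|\widehat H-H'\|_\star$ over $H'\in\mathcal H$.

\emph{The least squares pilot.} Consider all arrays $(P'_l)_{l\in[L]}$ of the form \eqref{eq:model} that satisfy A2 and A3. Let $\mathcal F$ be a smallest subset that approximates each of them entrywise within $10^{-6}\kappa^{-4}\rho_n/M$. Let $(\widehat P_l)$ minimize $\sum_l\|(A_l-P_l')[J,J_5]\|_F^2$ over $\mathcal F$, and put $\widetilde H=\sum_l\widehat P_l[J,J_5]\widehat P_l[J,J_5]^T$.

\begin{rem}{\bf Computation.}
With the semidefinite pilot, Algorithm~\ref{alg:main} runs in polynomial time. Step 4 is a semidefinite program, and so is the computation of $\widetilde H$ after dualizing $\|\cdot\|_\star$. The proofs allow additive errors $n^{-2}$ and $h/3$ in their respective objectives. The least squares pilot requires an exhaustive search.
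\end{rem}

\begin{rem}{\bf Unknown parameters.}
The algorithm uses neither $\delta$ nor the ranks. It needs $\rho_n$ only up to a constant factor, since such a factor can be absorbed in $\kappa$.
\end{rem}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Error measure}

We write $\hat s\sim s$ if the two label functions define the same partition of $[L]$, and we aim at $\PP(\hat s\not\sim s)\le\alpha$. Fix $\tau>0$, let $n^{-\tau}\le\alpha\le1/4$, and put
\begin{equation}\label{eq:psi}
t=\log(L/\alpha),\qquad\psi=t+\sqrt{nt/L}.
\end{equation}
Unless stated otherwise, constants, and the meaning of ``$n$ large enough'', depend only on $\kappa$ and $\tau$. Generic constants $C$ do not depend on the constant $C_0$ below.

\subsection{The accuracy of the between-layer clustering}

Our main condition is
\begin{equation}\label{eq:main}
n^2\rho_n\,\delta^2\ge C_0M^3\psi.
\end{equation}
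In addition, we need one of the following conditions, none of which involves $\delta$:
\begin{itemize}
\item[(a)] the least squares pilot is used, and $n\rho_nL\ge C_0M^4$;
\item[(b)] the semidefinite pilot is used, $n\rho_nL\ge C_0M^4$, and $n\rho_n\sqrt L\ge C_0M^2$;
\item[(c)] the semidefinite pilot is used, and $n\rho_n\ge C_0M^2\log n$.
\end{itemize}

\begin{lem}\label{lem:pilot}
Let A1--A3, \eqref{eq:main} and one of (a)--(c) hold, with $C_0$ and $n$ large enough. With probability at least $1-Cn^{-\tau-1}$, the split is regular and all ten matrices computed in Step 2 and its repetition satisfy \eqref{eq:pilot}.
\end{lem}

\begin{lem}\label{lem:est}
Under the assumptions of Lemma~\ref{lem:pilot}, condition on a regular split and on $V_0,\dots,V_4$ satisfying \eqref{eq:pilot}. Put $\Delta_{ll'}=\|\Theta_{s(l)}-\Theta_{s(l')}\|_F$ and $\eps^2=M^3\psi/(n^2\rho_n)$. With probability at least $1-\alpha/4-Cn^{-\tau-1}$,
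\begin{equation}\label{eq:est}
\tfrac14\Delta_{ll'}^2-C\eps^2\le\hD(l,l')\le3\Delta_{ll'}^2+C\eps^2\qquad\text{for all }l,l'\in[L].
\end{equation}
\end{lem}

\begin{thm}\label{thm:upper}
There are constants $C_0$ and $n_0$, depending only on $\kappa$ and $\tau$, with the following property. Let $n\ge n_0$, and let A1--A4, \eqref{eq:main} and one of (a)--(c) hold. Then the output of Algorithm~\ref{alg:main} satisfies
\[
\PP(\hat s\sim s)\ge1-\alpha.
\]
\end{thm}

\subsection{Lower bounds and the minimax threshold}

\begin{thm}\label{thm:lower}
Let $\kappa\ge20$, $2M\le L\le n^\kappa$, $\rho_n\le1/2$, $\delta\le1/2$, and let $n$ be large enough. Suppose that some estimator, possibly randomized, satisfies $\PP(\hat s\sim s)\ge1-\alpha$ for every network obeying A1--A4. Then, with $t_M=\log(L/(M\alpha))$,
\begin{equation}\label{eq:lower}
n^2\rho_n\delta^2\ge\frac1{100}\Big(t_M+\sqrt{\frac{nMt_M}{L}}\Big)\qquad\text{and}\qquad n\rho_nL\ge\frac M{100}.
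\end{equation}
\end{thm}

For $M=2$, the proof uses only binary networks.

\begin{cor}\label{cor:minimax}
Fix $M$, and let the parameters be in the range of Theorem~\ref{thm:lower}. Put
\[
\rho_n^*=\frac{\psi}{n^2\delta^2}+\frac1{nL}.
\]
There are positive constants $c_1$ and $C_1$, depending only on $\kappa$, $\tau$ and $M$, such that perfect clustering with probability at least $1-\alpha$, uniformly under A1--A4, is
\begin{enumerate}
\item impossible if $\rho_n\le c_1\rho_n^*$;
\item possible if $\rho_n\ge C_1\rho_n^*$;
\item possible in polynomial time if $\rho_n\ge C_1\max\{\rho_n^*,1/(n\sqrt L)\}$.
\end{enumerate}
The conditions in 2) and 3) coincide whenever $\delta\le(t/n)^{1/4}$.
\end{cor}

\begin{rem}{\bf Clustering without estimation.}
In the proof of Theorem~\ref{thm:lower}, two subspaces differ by a shift along a random sign vector $\omega$. Let $M$ be bounded, $Lt=o(n)$, and $n^2\rho_n\delta^2=C_0M^3\psi$. Then $n\rho_n\delta^2L\to0$. By \eqref{eq:mu}, no rule can guess a given coordinate of $\omega$ with probability above $1/2+o(1)$, even if it is told the labels. Nevertheless, under any of (a)--(c), Algorithm~\ref{alg:main} recovers every label.
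\end{rem}

\begin{rem}{\bf What is not settled.}
The powers of $M$ in the upper and lower bounds do not match, and the numerical constants are not meant for practical use. We also do not prove that polynomial-time algorithms need $n\rho_n\sqrt L$ to be bounded below. Low-degree evidence for such a barrier in related detection problems is given in \cite{LZZ,Ag}.
\end{rem}

\subsection{Networks with random latent positions}\label{sec:random}

The assumptions of \cite{P1} include the following. The labels are i.i.d.\ with $\PP(s(l)=m)\ge c_\pi/M$, and $L\le n^{\tau_0}$. Also, $P_l=\rho_nX_mB_lX_m^T$ for $m=s(l)$, where the singular values of $B_l$ lie between two positive constants. The matrices $X_m\in\RR^{n\times K_m}$ are independent, and the rows of each are i.i.d.\ in the unit ball with covariance $\Sigma_m\succeq\underline c\,I$. Since $\tr\Sigma_m\le1$, this forces $K_m\le1/\underline c$.

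\begin{cor}\label{cor:source}
In this model, let $n$ be large enough, and assume that either
\begin{enumerate}
\item $n\rho_n\ge C_2M^2\log n$; or
\item $M$ is bounded, $n\rho_n\sqrt L\ge C_2$, and $n^2\rho_n\ge C_2\log n$.
\end{enumerate}
Here $C_2$ depends on $\tau$ and the model constants, and in case 2) on the bound for $M$. Then Algorithm~\ref{alg:main}, with the semidefinite pilot and a suitable constant $\kappa$, satisfies
\[
\PP(\hat s\sim s)\ge1-2n^{-\tau}-Me^{-c_\pi L/(8M)}.
\]
\end{cor}

The last term accounts for the random labels leaving some group too small. The proof in \cite{P1} also requires balanced groups.

\begin{rem}{\bf Comparison with the results of Pensky.}
Case 1) contains the sparsity range of \cite[Theorem 1]{P1}. Case 2) has the form of the sparsity conditions of \cite{P2}, with only a single logarithm left. Beyond this, Theorem~\ref{thm:upper} covers networks to which neither paper applies. For example, let $M=2$, and obtain $X_2$ from $X_1$ by moving \emph{one node} by a constant distance within the unit ball: $X_2=X_1+e_iv^T$. Then
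\[
\|\Pi_1-\Pi_2\|_F\ge\|(I-\Pi_1)X_2\|_F/\|X_2\|\ge\|v\|\sqrt{(1-\kappa/n)/n}.
\]
Hence the density $n\rho_n\ge C\log n$ suffices for perfect clustering in polynomial time as soon as $L\ge n/\log n$.
\end{rem}

\appendices
\section{Proofs}

We use four standard results.

\smallskip\noindent
{\bf Bernstein and Freedman inequalities} \cite{Tr,Fr}. Let $Y_k$ be independent centered $p\times p'$ matrices with $\|Y_k\|\le R$, $\|\sum\EE Y_kY_k^T\|\le v$ and $\|\sum\EE Y_k^TY_k\|\le v$. Then $\|\sum Y_k\|\le\sqrt{2vu}+Ru$ with probability at least $1-(p+p')e^{-u}$. For a real martingale starting at zero with increments bounded by $R$, the probability that its absolute value exceeds $\sqrt{2vu}+Ru$ while its predictable variation is at most $v$ is at most $2e^{-u}$.

\smallskip\noindent
{\bf Chernoff inequalities} \cite{Tr}. Let $Y_k$ be independent positive semidefinite $p\times p$ matrices. The probability that all $\|Y_k\|\le R$ and $\|\sum Y_k\|>2\|\sum\EE Y_k\|+Ru$ is at most $pe^{-u}$. (This is the usual bound applied to $Y_k\mathbf 1\{\|Y_k\|\le R\}$.) If $\|Y_k\|\le R$ almost surely and $\sum\EE Y_k\succeq\mu I$, then $\sum Y_k\succeq(1-\gamma)\mu I$ with probability at least $1-pe^{-\gamma^2\mu/(2R)}$, for $0<\gamma<1$.

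\smallskip\noindent
{\bf Grothendieck's inequality} (see \cite{GuV}). If $S\succeq0$, then $|\ip ES|\le2\|E\|\cut\max_iS(i,i)$.

\smallskip\noindent
{\bf Wedin's inequality} \cite[Theorem 3.3]{St}. $\|X^+-Y^+\|\le2\max\{\|X^+\|^2,\|Y^+\|^2\}\,\|X-Y\|$.

\smallskip
Put
\[
\Lambda=\log n,\qquad\eta^2=M/(nd),\qquad b=\eta/\sqrt d,\qquad\Xi_l=A_l-P_l,
\]
so that $\eps^2=M^2\eta^2\psi$. The off-diagonal entries of $\Xi_l$ are centered, bounded by one, and have variances at most $\kappa^2\rho_n$. We write ``w.h.p.'' for ``with probability at least $1-Cn^{-\tau-1}$''. Since $M\le L\le n^\kappa$, taking $u=C\Lambda$ above covers union bounds over any fixed number of node, layer and group indices.

Under the assumptions of Lemma~\ref{lem:pilot},
\begin{equation}\label{eq:standing}
1\le t\le C\Lambda,\qquad\Lambda\le2\psi\le nd,\qquad\eta^2\Lambda\le2/C_0,\qquad dL\ge1,\qquad M\le n^{2/3}.
\end{equation}
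Indeed, $t\ge\Lambda/2$ if $L\ge\sqrt n$, and $\psi\ge n^{1/4}$ otherwise. The remaining inequalities follow from A1, \eqref{eq:main}, (a)--(c) and $\rho_n,\delta\le1$.

\subsection{Proofs of Lemmas \ref{lem:true}, \ref{lem:pilot} and \ref{lem:est}}

\begin{proof}[Proof of Lemma~\ref{lem:true}]
Let $m=s(l)$. Then $G_{l,a}=\Phi_{0,m}Q_l\Phi_{a,m}^T$, where both matrices $\Phi$ have full column rank. Hence $G_{l,a}^+=(\Phi_{a,m}^T)^+Q_l^{-1}\Phi_{0,m}^+$. Multiplying on the left by $P_l[\cI,J_a]V_a=U_m[\cI]Q_l\Phi_{a,m}^T$ gives \eqref{eq:cancel}.

Let $x^2$ be the left side of \eqref{eq:sepTheta}. Multiply $\Theta_m-\Theta_{m'}$ on the right by $\Phi_{0,m}$, which has norm at most one, and do the same for the primed matrices. This produces matrices $O$ and $O'$ such that
\[
\|U_m[\cI]-U_{m'}[\cI]O\|_F\le x,\qquad\|U_m[\cI']-U_{m'}[\cI']O'\|_F\le x.
\]
Restricting to $J_*$ gives $\|U_{m'}[J_*](O-O')\|_F\le2x$, so $\|O-O'\|_F\le10x$ by regularity. Therefore
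\[
\|(I-\Pi_{m'})U_m\|_F^2\le\|U_m-U_{m'}O\|_F^2\le x^2+(11x)^2.
\]
The same bound holds with $m$ and $m'$ interchanged. The two left sides add up to $\|\Pi_m-\Pi_{m'}\|_F^2$, so $\delta^2\le244x^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
For each block $J$, the matrix $U_m[J]^TU_m[J]$ has mean $I/13$ and is a sum of independent positive semidefinite terms of norm at most $\kappa/n$. By the Chernoff inequality, the split is regular w.h.p. Condition on a regular split, and fix $J\in\{J_0,\dots,J_4\}$. The primed blocks are treated identically.

\smallskip\noindent\underline{Reduction.} We show that \eqref{eq:pilot} follows from
\begin{equation}\label{eq:goal}
\|\widetilde H-H\|_\star\le h.
\end{equation}
Since $VV^T\preceq\widetilde H/h$, one has $\|V\|\tinf^2\le g/h=\nu$. By A1, A3 and regularity of $J_5$,
\[
H\succeq\frac{Nd^2}{25\kappa^2}\,U_m[J]U_m[J]^T=10^4h\,U_m[J]U_m[J]^T\qquad\text{for every }m.
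\]
For a unit vector $v$, put $y=U_m[J]v$ and $f=(I-VV^T)y$. Then $\|f\|\le1$ and $\|f\|_\infty\le\sqrt{\kappa/n}+\sqrt\nu\le2\sqrt\nu$, so $ff^T$ is feasible in the definition of $\|\cdot\|_\star$. Also, $f^T\widetilde Hf\le h$, because $V^Tf=0$. Thus
\[
10^4h\|f\|^4=10^4h\,(y^Tf)^2\le f^THf\le2h.
\]
It follows that $\|V^Ty\|^2=\|y\|^2-\|f\|^2\ge1/25-\sqrt2/100\ge1/100$, as required.

Since $H\in\mathcal H$, in cases (b) and (c) it is enough to prove that $\|\widehat H-H\|_\star\le h/3$. Recall that $h$ is a constant multiple of $Ld^2/M$.

\smallskip\noindent\underline{Case (a).} Pad all factors with zeros to dimension $\lfloor\kappa\rfloor$. An array satisfying A2 and A3 is determined by its labels and by the entries of $\sqrt nU_m$ and $Q_l/d$. These are at most $C(nM+L)$ numbers in $[-\kappa,\kappa]$, and $P_l(i,j)/\rho_n$ is a $C$-Lipschitz function of them in the maximum norm. Choosing one array from each nonempty cell of a grid shows that
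\[
\log|\mathcal F|\le C(nM+L)\log(2M)\le CM(nM+L).
\]
Let $|\cdot|$ be the Euclidean norm of an array restricted to $J\times J_5\times[L]$, and use the corresponding inner product. Let $P^0\in\mathcal F$ approximate the true array $P$, so that $|P^0-P|\le10^{-6}\kappa^{-4}d\sqrt L/M$. Put $u=\log|\mathcal F|+(\tau+1)\Lambda$. By the Bernstein inequality, w.h.p.
\[
\ip{\Xi}{P'-P^0}\le C\big(\sqrt{\rho_nu}\,|P'-P^0|+\rho_nu\big)\qquad\text{for all }P'\in\mathcal F.
\]
Together with $|\widehat P-P|^2\le|P^0-P|^2+2\ip\Xi{\widehat P-P^0}$, this gives $|\widehat P-P|\le|P^0-P|+C\sqrt{\rho_nu}$. Clearly $\widetilde H\in\mathcal H$. Since $\|P_l\|,\|\widehat P_l\|\le\kappa d$,
\[
\|\widetilde H-H\|\le2\kappa d\sqrt L\,|\widehat P-P|\le\frac h2+Ch\Big(\frac{M^4}{dL}+\frac{M^3}{nd}\Big)^{1/2}\le h,
\]
by (a) and \eqref{eq:main}.

\smallskip\noindent\underline{Case (b).} Let $E$ be the off-diagonal part of $\widehat H-H$. Put $D=2\kappa^2d\sqrt{L(1+d)}$, so that $D\ge\max(2,\kappa^2d)$. We claim that w.h.p.
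\begin{equation}\label{eq:cutE}
\|E\|\cut\le CnD.
\end{equation}
Below, $i,i'\in J$ and $j\in J_5$. The degrees $D_{lj}=\sum_i|A_l(i,j)|$ are independent, and their $k$-th factorial moments are at most $(\kappa^2d)^k$. Since $z^3\le5z(z-1)(z-2)$ for integers $z\ge3$,
\[
\EE D_{lj}^2\le C(d+d^2),\qquad\EE\big[D_{lj}^2\mathbf 1\{D_{lj}>D\}\big]\le Cd^3/D\le CD/L.
\]
W.h.p., all $D_{lj}\le C(d+\Lambda)$. Since $d\le n$ and $d\sqrt L\ge1$,
\[
\Lambda(d+\Lambda)^2\le Cn(1+d^{3/2})\le Cn\min\{D,L(d+d^2)\}.
\]
Therefore, by the scalar Chernoff inequality, w.h.p.
\begin{equation}\label{eq:deg}
\sum_{l,j}D_{lj}^2\le CnL(d+d^2),\qquad\sum_{l,j}D_{lj}^2\mathbf 1\{D_{lj}>D\}\le CnD.
\end{equation}

By symmetry of $E$, it suffices to bound, for all sign vectors $x$ and $y$, the sum
\begin{equation}\label{eq:two}
\sum_{i'<i}x_iy_{i'}E(i,i')=\sum_{l,j,i}x_i\,\Xi_l(i,j)\sum_{i'<i}y_{i'}A_l(i',j)+\sum_{l,j,i'}y_{i'}\,\Xi_l(i',j)\sum_{i>i'}x_iP_l(i,j).
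\end{equation}
The second sum on the right has independent terms bounded by $\kappa^2d\le D$, and its variance is at most $CnLd^3\le CnD^2$.

In the first sum, keep only the triples $(l,j,i)$ with $\sum_{i'<i}|A_l(i',j)|\le D$. In the lexicographic order this selection is predictable, so the kept terms are martingale differences bounded by $D$. On \eqref{eq:deg}, their predictable variation is at most $\kappa^2d\sum_{l,j}D_{lj}^2\le CnD^2$. For all $x$ and $y$, the discarded terms contribute at most
\[
\sum_{l,j}(D_{lj}+\kappa^2d)D_{lj}\mathbf 1\{D_{lj}>D\}\le CnD.
\]
The Bernstein and Freedman inequalities with $u=2n$, and a union bound over at most $4^n$ pairs $(x,y)$, now give \eqref{eq:cutE}.

The diagonal of $H$ has norm at most $g$. By Grothendieck's inequality,
\[
\|\widehat H-H\|_\star\le8\nu\|E\|\cut+g\le Ch\Big(\frac{M^2}{d\sqrt L}+\frac{M^2}{\sqrt{dL}}+\frac Mn\Big)\le\frac h3 .
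\]

\smallskip\noindent\underline{Case (c).} Here $d\ge\Lambda$. W.h.p., $\|\Xi_l[J,J_5]\|\le C\sqrt{d\Lambda}$ for all $l$, by the Bernstein inequality, and all degrees are at most $Cd$. Hence
\[
\|\widehat H-H\|\le CL\big(d\sqrt{d\Lambda}+d\Lambda\big)\le ChM\sqrt{\Lambda/d}\le h/3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The pilots use the node pairs in $J_a\times J_5$, the matrices $\widetilde G_{l,a}$ additionally use $J_0\times J_a$, and the sketches additionally use $\cI\times J_a$. All these sets of unordered pairs are disjoint.

\smallskip\noindent\underline{Step 1: the conditional means of the sketches.} A pilot has at most $n\nu\le CM$ columns. Apply the Bernstein inequality to the sum of the matrices $\Xi_l(i,j)V_0(i,:)^TV_a(j,:)$, with $v=C\rho_nM$ and $R=\nu$. W.h.p., for all $l$ and $a$,
\[
\|V_0^TA_l[J_0,J_a]V_a-G_{l,a}\|\le C\big(\sqrt{\rho_nM\Lambda}+M\Lambda/n\big)\le Cd\eta\sqrt\Lambda\le d/(400\kappa),
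\]
where we used \eqref{eq:standing}. The matrix $G_{l,a}$ has rank $K_{s(l)}$, and its nonzero singular values are at least $d/(100\kappa)$. Hence $\widetilde G_{l,a}$ has the same rank, and $\|\widetilde G_{l,a}-G_{l,a}\|\le Cd\eta\sqrt\Lambda$. By Wedin's inequality, $\|\widetilde G_{l,a}^+-G_{l,a}^+\|\le C\eta\sqrt\Lambda/d$.

From now on, condition also on matrices $\widetilde G_{l,a}$ with these properties. Then
\begin{equation}\label{eq:R}
\|R_{l,a}\|_F\le C/d,\qquad\|R_{l,a}\|\tinf\le Cb.
\end{equation}
Write $T_{l,a}=F_{l,a}+Z_{l,a}$, where $F_{l,a}=P_l[\cI,J_a]R_{l,a}$ and $Z_{l,a}=\Xi_l[\cI,J_a]R_{l,a}$. By \eqref{eq:cancel}, A2 and A3,
\begin{equation}\label{eq:F}
\|F_{l,a}-\Theta_{s(l)}\|_F\le C\eta\sqrt\Lambda,\qquad\|F_{l,a}\|\tinf\le C/\sqrt n.
\end{equation}
All rows of all $Z_{l,a}$ are centered and independent. Define $F_a(x)$ and $Z_a(x)$ in the same way as $T_a(x)$, and let $\Theta(x)=\sum_lx_l\Theta_{s(l)}$.

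\smallskip\noindent\underline{Step 2: terms that are linear in the noise.} For a fixed matrix $Y$,
\[
\ip{Z_a(x)}Y=\sum_{l,i,j}x_l\,\Xi_l(i,j)\,(YR_{l,a}^T)(i,j).
\]
By \eqref{eq:R} and the Bernstein inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:lin}
|\ip{Z_a(x)}Y|\le C\big(\eta\|x\|\,\|Y\|_F\sqrt u+b\|x\|_\infty\|Y\|\tinf\,u\big).
\end{equation}
Let $(a,a')$ be $(1,2)$ or $(3,4)$, and let $\|x\|_1\le2$. Apply \eqref{eq:lin} with $u=C\Lambda$ to $\ip{Z_a(x)}{F_{a'}(x)}$ and $\ip{Z_{a'}(x)}{F_a(x)}$. By \eqref{eq:F} and $b/\sqrt n\le\eta^2$, both are at most $C(\eta\sqrt\Lambda\,\|\Theta(x)\|_F+\eta^2\Lambda)$ in absolute value. By \eqref{eq:F}, the same bound holds for $\ip{F_a(x)}{F_{a'}(x)}-\|\Theta(x)\|_F^2$. Consequently, w.h.p., simultaneously over any fixed family of at most $2L^2$ such vectors,
\begin{equation}\label{eq:qx}
\big|q_{aa'}(x)-\ip{Z_a(x)}{Z_{a'}(x)}-\|\Theta(x)\|_F^2\big|\le\tfrac12\|\Theta(x)\|_F^2+C\eta^2\Lambda.
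\end{equation}

\smallskip\noindent\underline{Step 3: every group has a good candidate.} Put $W(l,l')=\ip{Z_{l,1}}{Z_{l',2}}$. For $S\in\mathcal S$,
\[
\sum_{l,l'}S(l,l')\ip{Z_1(e_l-e_{l'})}{Z_2(e_l-e_{l'})}=2\tr W-2\ip WS.
\]
On the event of Lemma~\ref{lem:noise}(i) below, Grothendieck's inequality gives
\[
|\ip WS|\le2\|W\|\cut/N\le CLM\eta^2\psi\qquad\text{for all }S\in\mathcal S.
\]
Let $S^*(l,l')=\mathbf 1\{s(l)=s(l')\}/|s^{-1}(s(l))|$. By A1, $S^*\in\mathcal S$. Compare the objective values of $\widehat S$ and $S^*$, using \eqref{eq:qx} for the vectors $e_l-e_{l'}$. The terms $2\tr W$ cancel, and we obtain
\[
\tfrac12\sum_{l,k}\widehat S(l,k)\Delta_{lk}^2\le CL\eta^2\Lambda+CLM\eta^2\psi\le CN\eps^2.
\]
Each group has at least $N$ layers, so it contains a layer $k$ with $\sum_l\widehat S(l,k)\Delta_{lk}^2\le C\eps^2$. Since $w_k$ is a probability vector, Jensen's inequality gives $\|\Theta(w_k)-\Theta_{s(k)}\|_F^2\le C\eps^2$. Thus, with $r_{lk}=\|\Theta(e_l-w_k)\|_F$,
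\begin{equation}\label{eq:cand}
\min_kr_{lk}^2\le C\eps^2\qquad\text{for every }l.
\end{equation}

\smallskip\noindent\underline{Step 4: every layer finds a good candidate.} The vectors $w_k$ are independent of all $Z_{l,3}$ and $Z_{l,4}$, so we may condition on them. Apply \eqref{eq:qx} to the vectors $e_l-w_k$ and $w_k-w_{k'}$, and apply Lemma~\ref{lem:noise}(ii). Averaging the bound of that lemma over $l$ with weights $w_{k'}$ also gives
\begin{equation}\label{eq:ww}
|\ip{Z_3(w_k)}{Z_4(w_{k'})}|\le C\eps^2\qquad\text{for all }k,k'.
\end{equation}
Therefore, for all $l$ and $k$,
\[
\tfrac12r_{lk}^2-C\eps^2\le q_{34}(e_l-w_k)-\ip{Z_{l,3}}{Z_{l,4}}\le\tfrac32r_{lk}^2+C\eps^2.
\]
The term $\ip{Z_{l,3}}{Z_{l,4}}$ may be large, but it does not depend on $k$. Hence \eqref{eq:cand} implies $r_{l,k(l)}\le C\eps$ for every $l$. By the triangle inequality, $\|\Theta(w_{k(l)}-w_{k(l')})\|_F$ differs from $\Delta_{ll'}$ by at most $C\eps$. Now \eqref{eq:qx} and \eqref{eq:ww} give \eqref{eq:est}. The excluded events have total probability at most $\alpha/4+Cn^{-\tau-1}$.
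\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:pilot}, and apply Lemma~\ref{lem:est} separately to the unprimed and the primed blocks. By a union bound, all conclusions hold with probability at least $1-\alpha/2-Cn^{-\tau-1}\ge1-\alpha$. By \eqref{eq:main}, $\eps^2\le\delta^2/C_0$. In view of \eqref{eq:sepTheta},
\[
\hD(l,l')+\hD'(l,l')\ \begin{cases}\le C\delta^2/C_0,&s(l)=s(l'),\\ \ge\delta^2/1000-C\delta^2/C_0,&s(l)\ne s(l').\end{cases}
\]
For large $C_0$, every dissimilarity within a group is smaller than every dissimilarity between groups. Single linkage stopped at $M$ clusters then returns the true partition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s_0$ be a labeling with group sizes $\lfloor L/M\rfloor$ or $\lceil L/M\rceil$, whose first group is $[L_1]$ with $L_1=\lceil L/M\rceil$. For $k\in[L_1]$, obtain $s_k$ by moving layer $k$ to group 2. These labelings define distinct partitions, and all their group sizes lie in $[L/(3M),2L/M]$.

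For the layers of groups $m\ge3$, set $P_l=\rho_nv_mv_m^T$. Here the $v_m$ are fixed sign vectors with $|v_m^Tv_{m'}|\le n/2$ for $m\neq m'$; they exist by Hoeffding's inequality, since $M\le n^\kappa$. Their projectors are at distance at least one from each other and from any projector of rank two. These layers have the same law under all $s_k$ and play no further role.

\smallskip\noindent\underline{The first inequality.} Let $n_1=\lfloor n/4\rfloor$. Let $x$ and $y$ be the indicator vectors of $[2n_1]$ and of its complement. Let $\omega$ have independent uniform signs on $[n_1]$ and zeros elsewhere. Put $x_\pm=x\pm\delta\omega$ and
\[
P_l=\rho_n(x_+y^T+yx_+^T)\ \text{ in group 1},\qquad P_l=\rho_n(x_-y^T+yx_-^T)\ \text{ in group 2}.
\]
The bases are $[x_\pm/\|x_\pm\|,\,y/\|y\|]$, and the nonzero singular values equal $\rho_n\|x_\pm\|\|y\|$. Since $n_1\le\|x_\pm\|^2\le n$ and $\|x_\pm\|_\infty\le3/2$, A2 and A3 hold with $\kappa=20$. The Gram determinant of $x_+$ and $x_-$ is $4\delta^2(\|x\|^2\|\omega\|^2-(x^T\omega)^2)\ge4\delta^2n_1^2$. Hence, for every $\omega$,
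\[
\|\Pi_1-\Pi_2\|_F^2=2\sin^2\angle(x_+,x_-)\ge\frac{8\delta^2n_1^2}{(2+\delta^2)^2n_1^2}\ge\delta^2,
\]
and A4 holds. Let $\PP_k$ be the law of the data under $s_k$, averaged over $\omega$.

Denote the symmetrized Kullback--Leibler divergence by $\cJ$. For two equivalent laws $\Psi_\pm$ on a finite set, put $\phi=(\Psi_+-\Psi_-)/(\Psi_++\Psi_-)$. For $|\mu|\le1$, put $\Psi_\mu=\frac{1+\mu}2\Psi_++\frac{1-\mu}2\Psi_-$. Then $\cJ(\Psi_\mu,\Psi_{-\mu})=4\,\EE_{\Psi_0}[\mu\phi\artanh(\mu\phi)]$. Since $\artanh$ is odd and is convex on $[0,1)$,
\begin{equation}\label{eq:J}
\cJ(\Psi_\mu,\Psi_{-\mu})\le\mu^2\cJ(\Psi_+,\Psi_-),\qquad\EE_{\Psi_0}\phi^2\le\cJ(\Psi_+,\Psi_-)/4.
\end{equation}

Fix $i\in[n_1]$. In one layer of group 1 or 2, the edges from $i$ to the support of $y$ are i.i.d.\ Bernoulli with parameter $p_+$ or $p_-$, where $p_\pm=\rho_n(1\pm\delta)$. Let $\Psi_\pm$ now denote these two product laws. Then
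\[
\cJ(\Psi_+,\Psi_-)\le n(p_+-p_-)\log\frac{p_+(1-p_-)}{p_-(1-p_+)}\le\beta:=16n\rho_n\delta^2.
\]
Let $\mu$ be the posterior mean of $\omega_i$ given its edges in any set of layers of groups 1 and 2 with known labels. There are at most $4L/M$ such layers. Apply the second inequality in \eqref{eq:J} to the laws of these edges given $\omega_i=\pm1$, for which $\phi=\mu$. This gives
\begin{equation}\label{eq:mu}
\EE\mu^2\le\min\{1,\beta L/M\}.
\end{equation}
Take all layers of groups 1 and 2 other than $k$. Their law is the same under $\PP_0$ and $\PP_k$. Given them, the edges of $i$ in layer $k$ have law $\Psi_\mu$ under $\PP_0$ and $\Psi_{-\mu}$ under $\PP_k$. The edges of different nodes $i\in[n_1]$ are independent, and the remaining data are independent of them and have the same law under $\PP_0$ and $\PP_k$. By the chain rule, \eqref{eq:J} and \eqref{eq:mu},
\begin{equation}\label{eq:KL}
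\KL(\PP_k\|\PP_0)\le n\beta\min\{1,\beta L/M\}.
\end{equation}

The events $\{\hat s\sim s_k\}$, $k\in[L_1]$, are disjoint and have total $\PP_0$-probability at most $\alpha$. So for some $k$, one has $\PP_0(\hat s\sim s_k)\le\alpha M/L$, while $\PP_k(\hat s\sim s_k)\ge3/4$. By the data processing inequality and $t_M\ge\log4$,
\[
\KL(\PP_k\|\PP_0)\ge\tfrac34t_M-\log2\ge t_M/4.
\]
With \eqref{eq:KL}, this gives $n\beta\ge\max\{t_M/4,\frac12\sqrt{nMt_M/L}\}\ge(t_M+\sqrt{nMt_M/L})/6$. The first inequality in \eqref{eq:lower} follows.

\smallskip\noindent\underline{The second inequality.} We use a second moment argument, as in \cite[Theorem 4.1]{LZZ}. Suppose that $dL/M<1/100$. For groups $m=1,2$, now set $P_l=\rho_n(1_n1_n^T+v_mv_m^T/2)$, where $v_1$ and $v_2$ are independent uniform sign vectors. The Gram matrix of $[1_n,v_1,v_2]/\sqrt n$ tends to the identity in probability. Hence A1--A4 hold with probability $1-o(1)$.

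Let $\PP_0$ and $\PP_1$ be the averaged laws under $s_0$ and $s_1$. Let $\PP_*$ be the law in which all layers of groups 1 and 2 have $P_l=\rho_n1_n1_n^T$. With independent uniform sign vectors $v$ and $v'$, a group of size $L'\le2L/M$ contributes to $1+\chi^2(\PP_k\|\PP_*)$ the factor
\[
\EE\prod_{i<j}\Big(1+\frac{\rho_n\,v(i)v(j)v'(i)v'(j)}{4(1-\rho_n)}\Big)^{L'}\le\EE\exp\Big(\frac{L'\rho_n(v^Tv')^2}4\Big)\le\Big(1-\frac{L'd}2\Big)^{-1/2}.
\]
The last step holds because the even moments of $v^Tv'/\sqrt n$ do not exceed those of a standard normal variable. Thus $\chi^2(\PP_k\|\PP_*)\le1/99$ for $k=0,1$, and the total variation distance between $\PP_0$ and $\PP_1$ is at most $1/\sqrt{99}$. However, the estimator shows that this distance is at least $1/2-o(1)$, which is a contradiction.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:minimax} and \ref{cor:source}}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
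Part 1) follows from Theorem~\ref{thm:lower}, since $t=t_M+\log M\le(1+\log M)t_M$. Parts 2) and 3) are cases (a) and (b) of Theorem~\ref{thm:upper}. If $\delta^2\le\sqrt{t/n}$, then $\rho_n^*\ge\sqrt{nt/L}/(n^2\delta^2)\ge1/(n\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Here constants may depend on those of the model, and $M\le n$ in both cases. By the Chernoff inequality, all groups have at least $c_\pi L/(2M)$ layers, except with probability $Me^{-c_\pi L/(8M)}$. By the same inequality, w.h.p.\ $(\underline cn/2)I\preceq X_m^TX_m\preceq nI$ for all $m$. Taking $U_m=X_m(X_m^TX_m)^{-1/2}$, we obtain A1--A3 with a constant $\kappa$.

Let $m\ne m'$, let $x$ be the first column of $X_m$, and put $\xi=x-\EE x$. Let $\bar\Pi$ project onto the span of $1_n$ and the columns of $X_{m'}$. It has bounded rank and is independent of $\xi$. By Hoeffding's inequality, w.h.p.\ $\|\xi\|^2\ge\underline cn/2$ and $\|\bar\Pi\xi\|^2\le C\Lambda$, for all pairs $m\ne m'$. Hence
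\[
n\|\Pi_m-\Pi_{m'}\|_F^2\ge\|(I-\Pi_{m'})x\|^2\ge\|(I-\bar\Pi)\xi\|^2\ge\underline cn/4,
\]
and A4 holds with $\delta=\sqrt{\underline c}/2$.

Take $\alpha=n^{-\tau}$. In case 1), condition (c) holds. Also, $nd\ge\sqrt n\,d^{3/2}\ge C_2^{3/2}M^3\sqrt{n\Lambda}$ and $\psi\le C\sqrt{n\Lambda}$, which gives \eqref{eq:main}. In case 2), condition (b) holds. Since $dL\ge1$, one has $\psi\le t+\sqrt{ndt}\le Cnd/\sqrt{C_2}$, which again gives \eqref{eq:main}. Apply Theorem~\ref{thm:upper} conditionally on the labels and the latent positions.
\end{proof}

\subsection{Proofs of supplementary statements}

\begin{lem}\label{lem:noise}
Assume A1--A3 and \eqref{eq:standing}. Let $Z_{l,a}=\Xi_l[\cI,J_a]R_{l,a}$, where the $R_{l,a}$ are fixed and satisfy \eqref{eq:R}. Each of the following holds with probability at least $1-\alpha/8-Cn^{-\tau-1}$.
\begin{itemize}
\item[(i)] The matrix $W(l,l')=\ip{Z_{l,1}}{Z_{l',2}}$ satisfies $\|W\|\cut\le CL^2\eta^2\psi$.
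\item[(ii)] For fixed probability vectors $w_1,\dots,w_L$ with entries at most $1/N$,
\[
\max_{l,k}\big(|\ip{Z_3(w_k)}{Z_{l,4}}|+|\ip{Z_4(w_k)}{Z_{l,3}}|\big)\le CM\eta^2\psi.
\]
\end{itemize}
\end{lem}

\begin{proof}
We first show that, w.h.p., for all $a$ and $l$ and for all sign vectors $y\in\RR^L$,
\begin{align}
\|Z_{l,a}\|\tinf&\le\zeta:=C\eta(d^{-1/2}+n^{1/10}),&\|Z_{l,a}\|_F^2&\le C\eta^2n,\label{eq:N1}\\
\|Z_a(y)\|\tinf&\le CbdL\Lambda,&\|Z_a(y)\|_F^2&\le C\eta^2L(n+L\Lambda^2).\label{eq:N2}
\end{align}
Fix $a$. Let $z_{li}$ be row $i$ of $Z_{l,a}$, and let $D_{li}=\sum_{j\in J_a}|A_l(i,j)|$. By \eqref{eq:R},
\begin{equation}\label{eq:z}
\EE\|z_{li}\|^2\le C\eta^2,\qquad\|z_{li}\|\le Cb(D_{li}+d).
\end{equation}

If $d\le n^{-1/10}$, then $\PP(D_{li}\ge k)\le(\kappa^2n^{-1/10})^k$. So w.h.p.\ all $D_{li}\le C$, and all $\|z_{li}\|\le Cb$. If $d>n^{-1/10}$, the Bernstein inequality gives, w.h.p., $\|z_{li}\|\le C(\eta\sqrt\Lambda+b\Lambda)\le C\eta n^{1/10}$ for all $l$ and $i$. This proves the first bound in \eqref{eq:N1}.

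Next, apply the scalar Chernoff inequality with $R=\zeta^2$. Using $\Lambda/d\le n$ and $1/d\le L$, we obtain w.h.p.
\[
\max_l\sum_i\|z_{li}\|^2\le C(\eta^2n+\zeta^2\Lambda)\le C\eta^2n,\qquad
\max_i\sum_l\|z_{li}\|^2\le C(\eta^2L+\zeta^2\Lambda)\le C\eta^2\Lambda(L+n^{1/5}).
\]
The first of these completes \eqref{eq:N1}. Also, w.h.p., $\max_i\sum_lD_{li}\le C(dL+\Lambda)\le CdL\Lambda$. With \eqref{eq:z}, this gives the first bound in \eqref{eq:N2}.

The $L\times L$ Gram matrices $\Gamma_i=(\ip{z_{li}}{z_{l'i}})_{l,l'}$ are independent and positive semidefinite. Each $\EE\Gamma_i$ is diagonal with entries at most $C\eta^2$, and $\|\Gamma_i\|\le\sum_l\|z_{li}\|^2$. By the matrix Chernoff inequality, w.h.p.
\[
\Big\|\sum_i\Gamma_i\Big\|\le C\eta^2\big(n+\Lambda^2(L+n^{1/5})\big)\le C\eta^2(n+L\Lambda^2).
\]
Since $\|Z_a(y)\|_F^2=y^T(\sum_i\Gamma_i)y$, this completes \eqref{eq:N2}.

\smallskip\noindent\underline{Part (i).} Condition on matrices $Z_{l,2}$ satisfying \eqref{eq:N2}. For each of the $4^L$ pairs of sign vectors $x,y$, apply \eqref{eq:lin} with $a=1$, $Y=Z_2(y)$ and $u=2L+\log(16/\alpha)\le C(L+t)$. Since $b^2d=\eta^2$, with probability at least $1-\alpha/8$,
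\[
\|W\|\cut\le CL^2\eta^2\Big[\sqrt{(n/L+\Lambda^2)(1+t/L)}+\Lambda(1+t/L)\Big].
\]
The bracket is at most $C\psi$, because $1+t/L\le2t$ and $\Lambda(1+t/L)\le\Lambda+C\sqrt{n/L}\le C\psi$.

\smallskip\noindent\underline{Part (ii).} Condition on matrices $Z_{l,4}$ satisfying \eqref{eq:N1}. Apply \eqref{eq:lin} with $a=3$, $x=w_k$, $Y=Z_{l,4}$ and $u=\log(32L^2/\alpha)\le Ct$. Here $\|w_k\|^2\le\|w_k\|_\infty\le\kappa M/L$. Also, $b\zeta\le C\eta^2(L+n^{1/10}\sqrt L)$, since $dL\ge1$. Therefore, with probability at least $1-\alpha/16$, for all $l$ and $k$,
\[
|\ip{Z_3(w_k)}{Z_{l,4}}|\le C\eta^2\Big[\sqrt{Mnt/L}+Mt+Mn^{1/10}t/\sqrt L\Big]\le CM\eta^2\psi.
\]
Interchanging the indices 3 and 4 completes the proof.
\end{proof}

\end{document}
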